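\documentclass[11pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\risk}{R}
\DeclareMathOperator{\jrisk}{r}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atan}{atan}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}

\title{\textbf{When is the sample mean minimax\\ under risks based on M-location?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
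We ask whether the sample mean remains an optimal estimator of a Normal mean when its loss $|\text{error}|^{p}$ is evaluated by one of Holland's M-location risks. For $p\geq 2$ it is always admissible and minimax. For $1\leq p<2$ and any Lipschitz risk in the class, it has these properties at every noise level if and only if the weight on deviations is at most an explicit threshold, given by the median of a chi-squared law with $p-1$ degrees of freedom. For absolute error, every permitted weight exceeds the threshold. Beyond the threshold, a periodic distortion of the sample mean beats every equivariant estimator, uniformly in the parameter. Thus the Hunt--Stein and H\'ajek--Le Cam theorems fail for these risks, already in one dimension. The threshold theorem extends to every positive, symmetric, log-concave noise density.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

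Much of the theory of optimal learning rests on one small example, in which we observe $X\sim\text{Normal}(\xi,1)$ and must estimate $\xi$. If a rule $h$ is judged by the expected value of $|h(X)-\xi|^{p}$, then nothing improves on $h(X)=X$. This rule is minimax, and no other rule dominates it \cite{blyth,girshick,brown}. The efficiency bounds of parametric statistics are proved by reduction to this fact \cite{hajek,vaart}.

Holland \cite{holland} proposed evaluating a random loss $L$ by the sum of a location and a deviation,
\begin{align}\label{eqn:intro}
\min_{\theta\in\RR}\left[\theta+\eta\exx\rho\left(\frac{L-\theta}{\sigma}\right)\right],
\end{align}
where $\rho$ is even and convex. He showed that these risks are convex in $L$ but not monotonic, and that stochastic gradient methods find nearly stationary points of the joint objective. In this work we ask which rule the new risks prefer in the example above.

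\paragraph{Our approach}
One expects that a translation-invariant problem is solved by a translation-equivariant rule. This is the Hunt--Stein principle, and there are two standard ways to prove it. The first mixes the translates of a given rule at random, and needs the risk to be quasi-convex in the \emph{law} of the loss. The second averages the translated estimates, and needs the risk to be convex in the \emph{rule}. Means and quantiles have the first property. Monotonic convex risks of convex losses, such as CVaR, have the second. The risk (\ref{eqn:intro}) has neither in general: it is concave in the law, and it is not monotonic.

We therefore study the problem directly. For lower bounds, we linearize the risk and obtain a Bayes problem whose likelihood takes negative values. For upper bounds, we use periodic rules, which allow the location $\theta$ in (\ref{eqn:intro}) to oscillate with the unknown parameter. The two arguments meet at exactly the same weight.

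\paragraph{Our contributions}
The main result is Theorem \ref{thm:main}, which gives the sharp threshold for admissibility and minimaxity of the natural rule. That rule is the unique best equivariant rule on both sides of the threshold (Proposition \ref{prop:equivariant}), so the threshold marks the point at which the Hunt--Stein principle breaks down. It also decides whether the local asymptotic minimax theorem holds (Corollary \ref{cor:asymptotic}). In section \ref{sec:extent} we show that the failure can be large, that it occurs in every dimension, and that it reaches every value of $\sigma$, including the mean-variance case.

\paragraph{Relation to existing literature}
Work on M-location risks \cite{holland,bidirectional} treats their axiomatic properties, stochastic optimization, and the average loss of empirical minimizers; see \cite{survey} for a survey of related criteria. We know of no study of admissibility or exact minimaxity under these risks.

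For expected loss, minimaxity of equivariant location estimators goes back to \cite{girshick,kiefer}, and admissibility in one dimension to \cite{blyth,brown}. The classical examples of inadmissibility need three dimensions \cite{stein}, or a failure of uniqueness or moment conditions \cite{blackwell,perng}. Our examples use one dimension, Normal noise and a convex loss, and they refute minimaxity as well.

The closest results beyond expected loss are positive. El Hanchi, Maddison and Erdogdu \cite[Prop.~15]{elhanchi} prove that the Normal sample mean is minimax for quantiles of the loss. Andrews, Li and Shang \cite{andrews} extend the Hunt--Stein and local asymptotic minimax theorems to a class of penalized worst-case expectations. Both kinds of criteria are monotonic. Orbanz \cite{orbanz} gives a general account of the averaging argument. Our lower bound combines Blyth's method \cite{blyth} with the familiar dual description of deviation measures by weights of mean one \cite{rockafellar}. The new ingredients are the control of the negative weights and the matching periodic construction.

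\paragraph{Notation and terminology}
Expectation and probability are written $\exx$ and $\prr$, and $\Phi$ is the standard Normal distribution function. By \emph{Chebyshev's inequality} we mean $\exx[u(W)v(W)]\geq\exx u(W)\exx v(W)$ for non-decreasing $u$ and $v$. As is usual in decision theory, the randomness in the loss comes from the data given to the rule.

\section{A concrete estimation problem}\label{sec:problem}

We use the risks of \cite{holland}. Let $\rho(u)=u\atan(u)-\log(1+u^{2})/2$. Put $\rho_{\sigma}(u)=\rho(u/\sigma)$ for $0<\sigma<\infty$, with $\rho_{0}(u)=|u|$ and $\rho_{\infty}(u)=u^{2}$. For a random loss $L\geq0$, define
\begin{align*}
\jrisk_{\sigma}(L,\theta)=\theta+\eta\exx\rho_{\sigma}(L-\theta),\qquad \risk_{\sigma}(L)=\inf_{\theta\in\RR}\jrisk_{\sigma}(L,\theta),
\end{align*}
allowing the value $+\infty$. It is convenient to measure the weight $\eta>0$ by the Lipschitz constant of $\eta\rho_{\sigma}$, which we call the \emph{slope}:
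\begin{align*}
\kappa=\begin{cases}\eta,&\text{if }\sigma=0,\\ \pi\eta/(2\sigma),&\text{if }0<\sigma<\infty,\\ \infty,&\text{if }\sigma=\infty.\end{cases}
\end{align*}
The conditions for a well-defined risk in \cite[Prop.~1]{holland} say precisely that $\kappa>1$, which we assume throughout. Our remaining assumptions are as follows.
\begin{itemize}
\item[A1.] We observe $X=\xi+Z$, where $\xi\in\RR$ is unknown and $Z$ has a known density $f$ that is even, positive and log-concave.
\item[A2.] An error $y$ incurs the loss $\ell(y)=|y|^{p}$, where $p\geq1$.
\end{itemize}
Normal, logistic and Laplace noise all satisfy A1. A \emph{rule} is a measurable function $h(X,U)$, where $U$ is an independent uniform variable. Its risk at $\xi$ is
\begin{align*}
\risk_{\sigma}(h;\xi)=\risk_{\sigma}\big(\ell(h(\xi+Z,U)-\xi)\big).
\end{align*}
The \emph{natural rule} $h_{0}(X,U)=X$ has constant risk $\risk_{\sigma}^{\ast}=\risk_{\sigma}(\ell(Z))$. A rule is \emph{minimax} if it minimizes $\sup_{\xi}\risk_{\sigma}(h;\xi)$. It is \emph{admissible} if no rule is as good at every $\xi$ and better at some $\xi$.

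\begin{rmk}[Normal samples]
Given $n$ independent Normal observations with known variance, take $X$ to be their mean. By sufficiency, every estimator has the same law as some randomized rule $h(X,U)$, simultaneously for all $\xi$. Our results therefore compare the sample mean with all estimators, at every sample size.
\end{rmk}

A rule is \emph{equivariant} if it has the form $h(X,U)=X+a(U)$. Since the risk is not monotonic, one might hope to gain by adding a bias or independent noise. This never works.

\begin{prop}[Best equivariant rule]\label{prop:equivariant}
For all $\sigma\in[0,\infty]$ and every rule $h(X,U)=X+a(U)$,
\begin{align*}
\risk_{\sigma}(h;\xi)-\risk_{\sigma}^{\ast}\geq\exx\ell(Z+a(U))-\exx\ell(Z).
\end{align*}
The right-hand side is positive unless $a(U)=0$ almost surely.
\end{prop}

Any improvement on the natural rule must therefore break the symmetry of the problem. We determine next when this is possible.

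\section{Decision rule analysis}\label{sec:analysis}

\paragraph{Where is the threshold?}
For $1<p<2$, let $t_{p}$ be the median of the probability density on $(0,\infty)$ proportional to $z^{p-2}f(z)$. Define
\begin{align}\label{eqn:threshold}
\kappa_{p}=\frac{1}{1-2\prr\{|Z|\leq t_{p}\}}.
\end{align}
Since $z^{p-2}$ is strictly decreasing, $t_{p}$ lies below the median of $|Z|$, and so $1<\kappa_{p}<\infty$. We complete the definition by setting $\kappa_{1}=1$, and $\kappa_{p}=\infty$ for $p\geq2$.

The competing rules are non-randomized. For $\omega>0$, $c\in\RR$ and small $\eps>0$, let $h_{\eps}(x)$ be the unique solution $y$ of
\begin{align}\label{eqn:periodic}
y+\eps\sin(\omega y)+c\,\eps^{2}\sin(2\omega y)=x.
\end{align}

\begin{thm}[Sharp threshold]\label{thm:main}
Assume A1 and A2.
\begin{itemize}
\item[(i)] Let $\sigma\in[0,\infty]$ and $\kappa\leq\kappa_{p}$. If $\risk_{\sigma}(h;\xi)\leq\risk_{\sigma}^{\ast}$ for all $\xi$, then $h=h_{0}$ almost everywhere. Thus the natural rule is admissible, and it is the unique minimax rule.
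\item[(ii)] Let $\kappa_{p}<\kappa<\infty$. There exist $\omega$, $c$, $\eps$ and $\sigma_{0}>0$ such that
\begin{align*}
\sup_{\xi\in\RR}\risk_{\sigma}(h_{\eps};\xi)<\risk_{\sigma}^{\ast}
\end{align*}
for every risk with slope $\kappa$ and $0\leq\sigma\leq\sigma_{0}$. For these risks, no equivariant rule is minimax or admissible.
\end{itemize}
\end{thm}

At $\sigma=0$ this is a complete dichotomy. For positive $\sigma$, note that at a fixed slope we have $\risk_{\sigma}(sL)=s\risk_{\sigma/s}(L)$ for $s>0$. Multiplying the noise by $v$ thus amounts to dividing $\sigma$ by $v^{p}$, and it leaves $\kappa_{p}$ unchanged. We obtain the following at once.

\begin{cor}[All noise levels]\label{cor:scale}
Fix any risk in the class with $\sigma<\infty$. The natural rule is minimax in the model $X=\xi+vZ$ for every $v>0$ if and only if $\kappa\leq\kappa_{p}$. The same is true of admissibility.
\end{cor}

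\begin{rmk}[Reading the threshold]
For Normal noise of unit variance, $t_{p}^{2}$ is the median of the $\chi^{2}_{p-1}$ distribution; for example, $\kappa_{3/2}\approx1.87$. The sample mean is minimax for the entire risk class if and only if $p\geq2$. With absolute error and $\sigma=0$ it is never minimax, however close $\eta$ is to $1$.
\end{rmk}

\begin{rmk}[Better everywhere, worse when pooled]
Suppose $\xi$ is drawn uniformly over one period of $h_{\eps}(x)-x$. Then $X$ modulo the period is independent of $Z$, so the error of $h_{\eps}$ equals $Z$ plus independent noise. By Proposition \ref{prop:equivariant}, the pooled loss has risk strictly \emph{above} $\risk_{\sigma}^{\ast}$, even though the risk at each $\xi$ is strictly below it. Comparing two learners task by task under an M-location risk can thus give a unanimous verdict that is reversed when the tasks are pooled.
\end{rmk}

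\paragraph{Implications for large samples}
Under expected loss, an asymptotically efficient estimator of a scalar can be beaten only on a null set of parameters \cite{lecam}, and never in the local minimax sense \cite{hajek}. The next result extends the local minimax bound up to the threshold, and shows that both statements fail beyond it.

\begin{cor}[Asymptotic efficiency]\label{cor:asymptotic}
Let $\kappa_{p}$ and $\risk_{\sigma}^{\ast}$ be computed for standard Normal noise.
\begin{itemize}
\item[(i)] Let $\kappa\leq\kappa_{p}$. Let $(P_{\xi})$ be a one-parameter model that is differentiable in quadratic mean at an interior point $\xi_{0}$, with Fisher information $\mathcal{I}>0$. Put $\xi_{n,u}=\xi_{0}+u/\sqrt{n\mathcal{I}}$. Then every estimator sequence satisfies
\begin{align*}
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\leq M}\risk_{\sigma}\left(|\sqrt{n\mathcal{I}}\,(T_{n}-\xi_{n,u})|^{p}\right)\geq\risk_{\sigma}^{\ast},
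\end{align*}
where the risk is computed under $n$ independent draws from $P_{\xi_{n,u}}$.
\item[(ii)] Let $\kappa$, $\sigma$ and $h_{\eps}$ be as in Theorem \ref{thm:main}(ii). Suppose the law of $\sqrt{n}(T_{n}-\xi)$ tends to the standard Normal in $p$-Wasserstein distance, uniformly over $\xi$ in a set $\Xi$. Then $\widetilde{T}_{n}=h_{\eps}(\sqrt{n}T_{n})/\sqrt{n}$ satisfies
\begin{align*}
\limsup_{n\to\infty}\sup_{\xi\in\Xi}\risk_{\sigma}\left(|\sqrt{n}(\widetilde{T}_{n}-\xi)|^{p}\right)<\risk_{\sigma}^{\ast}.
\end{align*}
\end{itemize}
\end{cor}

\paragraph{Key points in the proof of Theorem \ref{thm:main}}
Linearizing the risk at the natural rule gives a weight $q(Z)$ of mean one, which may be negative for small errors. The decisive quantity is the weighted curvature $\exx[q(Z)\ell^{\prime\prime}(Z)]$. When $p<2$, the curvature of the loss is greatest where the weight is smallest. Among all risks of slope $\kappa$, the weighted curvature is least at $\sigma=0$, and there it changes sign at $\kappa_{p}$.

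For (i), we show that non-negative curvature at the origin forces \emph{every} shift to increase the weighted loss (Lemma \ref{lem:positive}). A Bayes argument with slowly varying priors then applies. For (ii), take $\sigma=0$ and $1<p<2$. The linearization is exact except near the two errors $\pm z_{0}$ at which the loss crosses $\theta$. A sinusoid with $\cos(\omega z_{0})=0$ changes the loss at these two points by equal amounts, so $\theta$ can follow, and only the negative curvature remains at second order. At high frequency, the same condition asymptotically locates the zeros of the first-order term. The second harmonic in (\ref{eqn:periodic}) then spreads the gain evenly over all $\xi$.

\section{Extent of the effect}\label{sec:extent}

\paragraph{Large gains in every dimension}
The gain in Theorem \ref{thm:main}(ii) comes from a small perturbation. When $\eta$ is large, much more is gained by simply rounding the observation to a coarse grid.

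\begin{prop}[Rounding]\label{prop:rounding}
Let $X\sim\textup{Normal}(\xi,I_{d})$ with $\xi\in\RR^{d}$, and let $\sigma=0$. Write $Z=X-\xi$, and put $m_{d}=\min_{\theta}\exx|\|Z\|-\theta|$ and $c_{\ast}=\max_{t\geq0}2t\Phi(-t)$. Then
\begin{align*}
\limsup_{\eta\to\infty}\,\inf_{h}\,\sup_{\xi}\frac{\risk_{0}(\|h(X)-\xi\|)}{\risk_{0}(\|X-\xi\|)}\leq\frac{c_{\ast}}{m_{d}},
\end{align*}
where $h$ ranges over rules that round each coordinate to a grid. The bound is below $0.72$ for $d=1$, and below $0.83$ for every $d$.
\end{prop}

\paragraph{Smooth deviations}
The kink of $\rho_{0}$ is not needed for the phenomenon. With Laplace noise, the Hunt--Stein principle fails for every $\sigma$ at a fixed noise level. This includes $\sigma=\infty$, where the risk is $\exx L+\eta\operatorname{var}L$ up to a constant.

\begin{prop}[Every value of $\sigma$]\label{prop:laplace}
Let $f(z)=\mathrm{e}^{-|z|}/2$ and $p=1$. For each $\sigma\in(0,\infty]$ and all sufficiently large $\eta$, some rule of the form (\ref{eqn:periodic}) satisfies $\sup_{\xi}\risk_{\sigma}(h_{\eps};\xi)<\risk_{\sigma}^{\ast}$. For $\sigma=\infty$, it suffices that $\eta>1+\sqrt{5}/2$.
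\end{prop}

\paragraph{What remains open}
We do not determine the minimax value beyond the threshold. Nor do we locate the exact boundary when both $\sigma>0$ and the noise level are fixed. In particular, the mean-variance risk with Normal noise and $p<2$ is not settled here.

\appendix

\section{Overview of appendix contents}

Section \ref{sec:bg} collects basic facts about the noise and the risks, and expands the error distribution of a periodic rule. Section \ref{sec:proofs} proves the results of the main text in order.

\section{Background and setup}\label{sec:bg}

\subsection{Preliminaries}

Under A1, the density $f$ is locally Lipschitz, is non-increasing on $[0,\infty)$, and decays at least exponentially. Integration by parts shows that $\int(1+|z|)^{k}|f^{\prime}(z)|\dif z<\infty$ for every $k$.

Write $\varphi=\eta\rho_{\sigma}$. For $L\geq0$ we have
\begin{align}\label{eqn:basic}
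\jrisk_{\sigma}(L,\theta)\geq\theta+\varphi(\max\{0,-\theta\}),\qquad \risk_{\sigma}(L)\geq\exx L+\risk_{\sigma}(0),
\end{align}
the second by Jensen's inequality. Since $\kappa>1$, the first bound tends to infinity as $|\theta|\to\infty$, and $\risk_{\sigma}(0)$ is finite. When $\kappa<\infty$, we also have $|\risk_{\sigma}(L)-\risk_{\sigma}(L^{\prime})|\leq\kappa\exx|L-L^{\prime}|$ for integrable losses, and we define $z_{0}>0$ by
\begin{align}\label{eqn:z0}
\prr\{|Z|\leq z_{0}\}=\frac{1}{2}\left(1-\frac{1}{\kappa}\right).
\end{align}
Comparing with (\ref{eqn:threshold}), for $1<p<2$ we get
\begin{align}\label{eqn:equiv}
\kappa\leq\kappa_{p}\iff z_{0}\leq t_{p}\iff\int_{0}^{\infty}\sign(r-z_{0})\,r^{p-2}f(r)\dif r\geq0.
\end{align}

\begin{lem}[Supporting weights]\label{lem:support}
Let $L\geq0$ be square-integrable and have no atoms. Let $\theta_{L}$ minimize $\jrisk_{\sigma}(L,\cdot)$, and put $Q=\varphi^{\prime}(L-\theta_{L})$. Then $\exx Q=1$ and $|Q|\leq\kappa$. Every $L^{\prime}\geq0$ of finite risk on the same probability space satisfies
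\begin{align*}
\risk_{\sigma}(L^{\prime})\geq\risk_{\sigma}(L)+\exx[Q(L^{\prime}-L)].
\end{align*}
\end{lem}
\begin{proof}
The first-order condition for $\theta_{L}$ is $\exx Q=1$, and $|Q|\leq\kappa$ by definition. For any $\theta$, convexity gives
\begin{align*}
\varphi(L^{\prime}-\theta)\geq\varphi(L-\theta_{L})+Q(L^{\prime}-L-\theta+\theta_{L}).
\end{align*}
The right-hand side is integrable, since $Q$ is bounded if $\sigma<\infty$, and $Q$ and $L^{\prime}$ are square-integrable if $\sigma=\infty$. Take expectations, add $\theta$, and minimize over $\theta$.
\end{proof}

\subsection{Errors of periodic rules}

Fix $\omega$ and $c$, and put $a(y)=\eps\sin(\omega y)+c\eps^{2}\sin(2\omega y)$. We always take $\eps$ small enough that $|a|\leq2\eps$ and $|a^{\prime}|\leq1/2$. Then $h_{\eps}$ is increasing and $2$-Lipschitz, and $|h_{\eps}(x)-x|\leq2\eps$. Write
\begin{align*}
Y=h_{\eps}(\xi+Z)-\xi,\qquad D(r)=\prr\{|Y|\leq r\}-\prr\{|Z|\leq r\}.
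\end{align*}
For a measurable function $g$ on $(0,\infty)$ with $|g|$ bounded by a polynomial, let
\begin{align*}
I_{g}(\omega)=\int_{0}^{\infty}g(r)f(r)\sin(\omega r)\dif r.
\end{align*}

\begin{lem}[Expansion]\label{lem:expansion}
As $\eps\to0$, the following hold uniformly in $\xi$. We have $\int_{0}^{\infty}|D|=O(\eps)$, and uniformly in $r\geq0$,
\begin{align}\label{eqn:first}
D(r)=2\eps f(r)\cos(\omega\xi)\sin(\omega r)+o(\eps).
\end{align}
For each $g$ as above,
\begin{align}
\int_{0}^{\infty}gD&=2\eps I_{g}(\omega)\cos(\omega\xi)+\frac{\eps^{2}}{2}\int_{0}^{\infty}gf^{\prime}\nonumber\\
&\quad+\eps^{2}\left[2cI_{g}(2\omega)-\frac{1}{2}\int_{0}^{\infty}g(r)f^{\prime}(r)\cos(2\omega r)\dif r\right]\cos(2\omega\xi)+o(\eps^{2}).\label{eqn:second}
\end{align}
\end{lem}
\begin{proof}
Let $F$ be the distribution function of $Z$. By (\ref{eqn:periodic}), $Y\leq y$ if and only if $Z\leq y+a(\xi+y)$. Hence
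\begin{align*}
D(r)=[F(r+a(\xi+r))-F(r)]-[F(-r+a(\xi-r))-F(-r)].
\end{align*}
This gives $\int|D|=O(\eps)$. Next, note the identities
\begin{align*}
a(\xi+r)-a(\xi-r)&=2\eps\cos(\omega\xi)\sin(\omega r)+2c\eps^{2}\cos(2\omega\xi)\sin(2\omega r),\\
a(\xi+r)^{2}+a(\xi-r)^{2}&=\eps^{2}[1-\cos(2\omega\xi)\cos(2\omega r)]+O(\eps^{3}).
\end{align*}
The first of these and the uniform continuity of $f$ give (\ref{eqn:first}). For almost every $y$ and all $|s|\leq2\eps$, Taylor's formula gives
\begin{align*}
\left|F(y+s)-F(y)-sf(y)-\frac{s^{2}}{2}f^{\prime}(y)\right|\leq2\eps\int_{-2\eps}^{2\eps}|f^{\prime}(y+u)-f^{\prime}(y)|\dif u.
\end{align*}
The integral of this bound against $(1+|y|)^{k}\dif y$ is $o(\eps^{2})$, because translation is continuous in the weighted $L^{1}$ space. Up to such a remainder, since $f$ is even and $f^{\prime}$ is odd, $D(r)$ equals
\begin{align*}
f(r)[a(\xi+r)-a(\xi-r)]+\tfrac{1}{2}f^{\prime}(r)[a(\xi+r)^{2}+a(\xi-r)^{2}].
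\end{align*}
Inserting the two identities proves (\ref{eqn:second}).
\end{proof}

\section{Detailed proofs}\label{sec:proofs}

\subsection{Proofs for section \ref{sec:problem}}

\begin{proof}[Proof of Proposition \ref{prop:equivariant}]
The function $g(a)=\risk_{\sigma}(\ell(Z+a))$ is even and continuous. Fix $a>0$, put $S=Z+a$, and let $Q$ be the weight of Lemma \ref{lem:support} for the loss $\ell(S)$. That lemma and dominated convergence give
\begin{align*}
\liminf_{t\to0_{+}}\frac{g(a+t)-g(a)}{t}\geq\exx[Q\ell^{\prime}(S)].
\end{align*}
Here $Q$ is a non-decreasing function of $|S|$, and
\begin{align*}
\exx\big[\ell^{\prime}(S)\,\big|\,|S|=r\big]=\ell^{\prime}(r)\,\frac{f(r-a)-f(r+a)}{f(r-a)+f(r+a)}.
\end{align*}
The ratio $f(r-a)/f(r+a)$ equals $1$ at $r=0$, and it is non-decreasing by log-concavity. The conditional mean is therefore a product of two non-negative, non-decreasing functions of $r$. Chebyshev's inequality yields $\exx[Q\ell^{\prime}(S)]\geq\exx\ell^{\prime}(S)$.

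It follows that the continuous function $g(a)-\exx\ell(Z+a)$ has non-negative lower right derivatives on $(0,\infty)$, and so is non-decreasing on $[0,\infty)$. This proves the inequality for constant $a$. For random $a(U)$, conditioning on $U$ gives $\jrisk_{\sigma}(\ell(Z+a(U)),\theta)\geq\exx g(a(U))$ for every $\theta$, and the inequality follows. Finally, $a\mapsto\exx\ell(Z+a)$ is even, and it is strictly convex because $f>0$.
\end{proof}

\subsection{Proofs for section \ref{sec:analysis}}

\subsubsection{Optimality up to the threshold}

Let $\theta_{0}$ minimize $\jrisk_{\sigma}(\ell(Z),\cdot)$. Put $q(z)=\varphi^{\prime}(\ell(z)-\theta_{0})$ and $w=qf$. Then $q$ is even and non-decreasing in $|z|$, and $\int w=1$. Define the weighted cost of a shift by
\begin{align*}
G(a)=\int w(z)[\ell(z+a)-\ell(z)]\dif z.
\end{align*}

\begin{lem}[Every shift is costly]\label{lem:positive}
If $\kappa\leq\kappa_{p}$, then $G(a)>0$ for all $a\neq0$.
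\end{lem}
\begin{proof}
As $G$ is even, take $a>0$. The case $p=1$ does not arise, since $\kappa>1$.

Suppose first that $p\geq2$. By symmetry $G(a)=\exx[q(Z)K(Z)]$, where
\begin{align*}
K(z)=\tfrac{1}{2}[\ell(z+a)+\ell(z-a)]-\ell(z).
\end{align*}
The function $\ell^{\prime}$ is convex on $[0,\infty)$ and vanishes at zero. This gives $K^{\prime}(z)\geq0$ for $z\geq a$. For $0\leq z<a$ it gives $\ell^{\prime}(a+z)-\ell^{\prime}(a-z)\geq\ell^{\prime}(2z)\geq2\ell^{\prime}(z)$, so again $K^{\prime}(z)\geq0$. By Chebyshev's inequality, $G(a)\geq\exx K(Z)\geq K(0)=a^{p}$.

Now let $1<p<2$, so that $w$ is bounded. Put $\beta=2-p$ and $V(a)=\int w(z)|z+a|^{-\beta}\dif z$. Since $\int w\ell^{\prime}=0$ by symmetry, Taylor's formula and Fubini's theorem give
\begin{align*}
G(a)=p(p-1)\int_{0}^{a}(a-s)V(s)\dif s.
\end{align*}
It suffices to show that $V(a)>0$ for every $a>0$.

We first check that $V(0)\geq0$. Let $q_{0}(z)=\kappa\sign(|z|-z_{0})$, which has mean one by (\ref{eqn:z0}). Since $|q|\leq\kappa$, we have $(q(z)-q_{0}(z))(|z|^{-\beta}-z_{0}^{-\beta})\geq0$. Integrating against $f$ gives $V(0)\geq\exx[q_{0}(Z)|Z|^{-\beta}]$, and this is non-negative by (\ref{eqn:equiv}).

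If $\theta_{0}\leq0$, then $w>0$ almost everywhere and we are done. Otherwise let $t=\theta_{0}^{1/p}$, so that $w<0$ on $(0,t)$ and $w>0$ on $(t,\infty)$. For $z>0$ put
\begin{align*}
k_{a}(z)=\tfrac{1}{2}\left[|z-a|^{-\beta}+(z+a)^{-\beta}\right],\qquad\text{so that}\qquad V(a)=2\int_{0}^{\infty}wk_{a}.
\end{align*}
The ratio $k_{a}(z)/k_{0}(z)=[\,|1-a/z|^{-\beta}+(1+a/z)^{-\beta}]/2$ increases strictly to $+\infty$ on $(0,a]$. On $(a,\infty)$ it exceeds $1$, by strict convexity of $x\mapsto x^{-\beta}$. With $\lambda=\min\{1,k_{a}(t)/k_{0}(t)\}$, we thus have $k_{a}>\lambda k_{0}$ on $(t,\infty)$. We claim also that
\begin{align}\label{eqn:inner}
\int_{0}^{t}|w|k_{a}\leq\lambda\int_{0}^{t}|w|k_{0}.
\end{align}
If $\lambda<1$, then $t<a$, and $k_{a}\leq\lambda k_{0}$ pointwise on $(0,t)$. If $\lambda=1$, note that $|w|=|q|f$ is non-increasing on $(0,t)$, so it is a positive mixture of indicators of intervals $(0,s)$. For each such interval,
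\begin{align*}
2\int_{0}^{s}k_{a}=\int_{a-s}^{a+s}|z|^{-\beta}\dif z\leq\int_{-s}^{s}|z|^{-\beta}\dif z=2\int_{0}^{s}k_{0}.
\end{align*}
This proves (\ref{eqn:inner}). Combining the two ranges of integration gives $V(a)>\lambda V(0)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose $\risk_{\sigma}(h;\xi)\leq\risk_{\sigma}^{\ast}$ for all $\xi$. Write $A(x)=h(x,U)-x$, $\zeta(a)=|a|+|a|^{p}$ and $\pi_{N}(x)=\mathrm{e}^{-|x|/N}$. We will use the bound $|\ell(z+a)-\ell(z)|\leq C_{p}(1+|z|)^{p}\zeta(a)$. Define
\begin{align*}
M_{N}=\int\pi_{N}(x)\exx\zeta(A(x))\dif x,\qquad\Gamma_{N}=\int\pi_{N}(x)\exx G(A(x))\dif x.
\end{align*}
Both are finite. Indeed, (\ref{eqn:basic}) shows that the expected loss of $h$ is bounded in $\xi$, and hence so is $\exx\zeta(A(\xi+Z))$. As $f$ is bounded away from zero on $[0,1]$, the integrals of $\exx\zeta(A(x))$ over unit intervals are uniformly bounded. Moreover, $G$ is at most a constant times $\zeta$.

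By Lemma \ref{lem:support}, for each $\xi$,
\begin{align*}
0\geq\exx\int w(z)[\ell(z+A(\xi+z))-\ell(z)]\dif z.
\end{align*}
Integrate against $\pi_{N}(\xi)\dif\xi$, substitute $x=\xi+z$, and use
\begin{align*}
|\pi_{N}(x-z)-\pi_{N}(x)|\leq\pi_{N}(x)\frac{|z|}{N}\mathrm{e}^{|z|/N}.
\end{align*}
Since $w$ decays exponentially and $M_{N}<\infty$, Fubini's theorem applies for all large $N$. We obtain $\Gamma_{N}\leq CM_{N}/N$, with $C$ independent of $N$.

The function $G$ is continuous, it is positive away from zero by Lemma \ref{lem:positive}, and $G(a)/|a|^{p}\to\int w=1$ as $|a|\to\infty$. So for every $\delta>0$ there is a $C_{\delta}$ with $\zeta\leq\delta+C_{\delta}G$. As $\int\pi_{N}=2N$, it follows that
\begin{align*}
\left(1-\frac{CC_{\delta}}{N}\right)\Gamma_{N}\leq2C\delta.
\end{align*}
Let $N\to\infty$ using monotone convergence, and then let $\delta\to0$. We find that $\int\exx G(A(x))\dif x=0$, so $A=0$ almost everywhere.
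\end{proof}

\subsubsection{Domination beyond the threshold}

The construction works for losses other than powers, so we state it more generally.

\begin{prop}[Periodic improvement]\label{prop:periodic}
Assume A1, and let $\sigma=0$. In place of A2, let $\ell$ be even and convex with $\ell(0)=0$. On $(0,\infty)$, let $\ell^{\prime}$ be positive, locally absolutely continuous and bounded by a polynomial. Put
\begin{align*}
\Lambda=\int_{(0,\infty)}\sign(r-z_{0})\,\ell^{\prime\prime}(r)f(r)\dif r.
\end{align*}
If $\Lambda<0$, or if $\Lambda=0$ and $\ell^{\prime}(0_{+})>0$, then $\sup_{\xi}\risk_{0}(h_{\eps};\xi)<\risk_{0}^{\ast}$ for suitable $\omega$, $c$ and $\eps$.
\end{prop}

For example, Huber's loss, with $\ell^{\prime}(r)=\min\{r,s\}$, satisfies the condition whenever $\eta\prr\{|Z|>s\}>1$.

\begin{proof}
Define
\begin{align*}
g(r)=\sign(r-z_{0})\ell^{\prime}(r),\qquad b=\ell^{\prime}(z_{0})f(z_{0})>0,\qquad\gamma=\frac{\ell^{\prime}(0_{+})f(0)}{2b}.
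\end{align*}
We have $0\leq\gamma<1$. To see this, note that log-concavity gives $f(0)f(z_{0}+r)\leq f(z_{0})f(r)$ for $r\geq0$. Integrating over $r$ yields $f(0)\prr\{|Z|>z_{0}\}\leq f(z_{0})$. The probability exceeds $1/2$, and $\ell^{\prime}(0_{+})\leq\ell^{\prime}(z_{0})$. Also, since $\ell^{\prime\prime}\geq0$, integration by parts shows that $\ell^{\prime\prime}f$ is integrable on $(0,\infty)$, and hence so is $(\ell^{\prime}f)^{\prime}$.

\emph{Step 1: an upper bound on the risk.}
Let $H(r)=\prr\{|Y|\leq r\}$, and for $t>0$ put
\begin{align*}
J(t)=\jrisk_{0}(\ell(Y),\ell(t))=\ell(t)+\kappa\int_{0}^{t}\ell^{\prime}H+\kappa\int_{t}^{\infty}\ell^{\prime}(1-H).
\end{align*}
By (\ref{eqn:z0}), $J^{\prime}(t)=2\kappa\ell^{\prime}(t)[H(t)-\prr\{|Z|\leq z_{0}\}]$. Taking $\eps=0$, we see that $\ell(z_{0})$ is the optimal $\theta$ for the natural rule. For general $\eps$, it follows that
\begin{align}\label{eqn:fixed}
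J(z_{0})-\risk_{0}^{\ast}=-\kappa\int_{0}^{\infty}gD.
\end{align}
Now move $t$ by $\tau=-\eps\cos(\omega\xi)\sin(\omega z_{0})$. For $|u|\leq\eps$, (\ref{eqn:first}) gives
\begin{align*}
H(z_{0}+u)-\prr\{|Z|\leq z_{0}\}=2f(z_{0})(u-\tau)+o(\eps).
\end{align*}
Integrating $J^{\prime}$, we get
\begin{align}\label{eqn:moved}
J(z_{0}+\tau)-J(z_{0})=-2\kappa b\tau^{2}+o(\eps^{2})=-\kappa b\eps^{2}\sin^{2}(\omega z_{0})[1+\cos(2\omega\xi)]+o(\eps^{2}).
\end{align}
The risk is at most $J(z_{0}+\tau)$. By (\ref{eqn:second}), (\ref{eqn:fixed}) and (\ref{eqn:moved}), the quantity $[\risk_{0}(h_{\eps};\xi)-\risk_{0}^{\ast}]/\kappa$ is therefore at most
\begin{align}\label{eqn:form}
-2\eps I_{g}(\omega)\cos(\omega\xi)+\eps^{2}[C_{2}(\omega)-2cI_{g}(2\omega)]\cos(2\omega\xi)+\eps^{2}C_{0}(\omega)+o(\eps^{2}),
\end{align}
uniformly in $\xi$. Here $C_{0}$ and $C_{2}$ depend on neither $c$ nor $\xi$, and
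\begin{align*}
C_{0}(\omega)=-\frac{1}{2}\int_{0}^{\infty}gf^{\prime}-b\sin^{2}(\omega z_{0})=\frac{\Lambda}{2}+b\,[\cos^{2}(\omega z_{0})-\gamma].
\end{align*}
The last equality uses $-\int_{0}^{\infty}gf^{\prime}=2b(1-\gamma)+\Lambda$, obtained by integrating by parts on each side of $z_{0}$.

It now suffices to find one frequency such that
\begin{align}\label{eqn:conditions}
I_{g}(\omega)=0,\qquad I_{g}(2\omega)\neq0,\qquad C_{0}(\omega)<0.
\end{align}
Indeed, fixing this $\omega$ and $c=C_{2}(\omega)/(2I_{g}(2\omega))$ reduces (\ref{eqn:form}) to $\eps^{2}C_{0}(\omega)+o(\eps^{2})$. For small $\eps$, this is at most $\eps^{2}C_{0}(\omega)/2<0$ at every $\xi$.

\emph{Step 2: choice of frequency.}
Integrating by parts on each side of $z_{0}$ once more,
\begin{align*}
\omega I_{g}(\omega)=2b\,[\cos(\omega z_{0})-\gamma]+\int_{0}^{\infty}\sign(r-z_{0})(\ell^{\prime}f)^{\prime}(r)\cos(\omega r)\dif r.
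\end{align*}
The integral tends to zero as $\omega\to\infty$, by the Riemann--Lebesgue lemma. Since $0\leq\gamma<1$, the continuous function $I_{g}$ takes both signs at arbitrarily large frequencies. It thus has zeros $\omega_{j}\to\infty$, and necessarily $\cos(\omega_{j}z_{0})\to\gamma$. Along this sequence,
\begin{align*}
2\omega_{j}I_{g}(2\omega_{j})&\to2b(2\gamma^{2}-1-\gamma)=-2b(2\gamma+1)(1-\gamma)\neq0,\\
C_{0}(\omega_{j})&\to\frac{\Lambda}{2}-b\gamma(1-\gamma)<0.
\end{align*}
Hence $\omega_{j}$ satisfies (\ref{eqn:conditions}) for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
For $1<p<2$, (\ref{eqn:equiv}) shows that $\Lambda<0$. For $p=1$, we have $\Lambda=0$ and $\ell^{\prime}(0_{+})=1$. In both cases Proposition \ref{prop:periodic} gives a rule with $s=\sup_{\xi}\risk_{0}(h_{\eps};\xi)<\risk_{0}^{\ast}$.

Now hold $\kappa$ fixed and let $\sigma$ vary. Then
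\begin{align*}
\eta\rho_{\sigma}(u)=\frac{2\kappa}{\pi}\int_{0}^{|u|}\atan(v/\sigma)\dif v,
\end{align*}
which increases to $\kappa|u|$ as $\sigma$ decreases to zero. In particular, $\risk_{\sigma}(h_{\eps};\xi)\leq s$ for all $\xi$. The sets $\{\theta:\jrisk_{\sigma}(\ell(Z),\theta)\leq s\}$ are compact by (\ref{eqn:basic}), and they shrink as $\sigma$ decreases. Their intersection over $\sigma>0$ is empty, by monotone convergence and $s<\risk_{0}^{\ast}$. So they are empty for all $\sigma$ up to some $\sigma_{0}>0$. Since the minimum over $\theta$ is attained, $\risk_{\sigma}^{\ast}>s$ for these $\sigma$. The final assertion follows from Proposition \ref{prop:equivariant}.
\end{proof}

\subsubsection{Large samples}

\begin{proof}[Proof of Corollary \ref{cor:asymptotic}]
For (i), we use Le Cam's representation theorem in the following form \cite[Thms.~6.6, 7.2 and 7.10]{vaart}. If $W_{n}=\sqrt{n\mathcal{I}}(T_{n}-\xi_{0})$ is tight under $\xi_{0}$ along a subsequence, then there are a further subsequence and a rule $h$ such that, for every $u$, the law of $W_{n}$ under $\xi_{n,u}$ converges to that of $h(u+Z,U)$, with $Z$ standard Normal.

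Suppose the left-hand side of (i) equals $s<\infty$. A diagonal argument gives a subsequence along which the risks have limit superior at most $s$, for every $u$. By (\ref{eqn:basic}) at $u=0$, the variables $W_{n}$ are tight along this subsequence, so we obtain a rule $h$ as above.

Fix $u$, and choose $\theta_{n}$ with $\limsup\jrisk_{\sigma}(|W_{n}-u|^{p},\theta_{n})\leq s$. The $\theta_{n}$ are bounded by (\ref{eqn:basic}), so they have a limit point $\theta$. Since $\varphi$ is continuous and non-negative, the portmanteau theorem gives $\jrisk_{\sigma}(|h(u+Z,U)-u|^{p},\theta)\leq s$. Thus $\sup_{u}\risk_{\sigma}(h;u)\leq s$, and Theorem \ref{thm:main}(i) implies $s\geq\risk_{\sigma}^{\ast}$.

For (ii), couple $Z_{n}=\sqrt{n}(T_{n}-\xi)$ with $Z$ so that $\exx|Z_{n}-Z|^{p}\to0$ uniformly in $\xi$. Put
\begin{align*}
Y_{n}=\sqrt{n}(\widetilde{T}_{n}-\xi)=h_{\eps}(\sqrt{n}\xi+Z_{n})-\sqrt{n}\xi,\qquad Y_{n}^{\prime}=h_{\eps}(\sqrt{n}\xi+Z)-\sqrt{n}\xi.
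\end{align*}
Then $|Y_{n}-Y_{n}^{\prime}|\leq2|Z_{n}-Z|$ and $|Y_{n}^{\prime}|\leq|Z|+2\eps$, so $\exx|\ell(Y_{n})-\ell(Y_{n}^{\prime})|\to0$ uniformly. The risk is $\kappa$-Lipschitz in $L^{1}$, and $\risk_{\sigma}(\ell(Y_{n}^{\prime}))=\risk_{\sigma}(h_{\eps};\sqrt{n}\xi)$. Theorem \ref{thm:main}(ii) completes the proof.
\end{proof}

\subsection{Proofs for section \ref{sec:extent}}

\begin{proof}[Proof of Proposition \ref{prop:rounding}]
Take $T\geq2$, put $\Delta_{j}=T^{j+1}$, and let $h$ round the $j$th coordinate to the nearest point of $2\Delta_{j}\mathbb{Z}$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $\xi$.

Let $\theta_{j}$ be the distance from $\xi_{j}$ to its grid, so that $s_{j}=\Delta_{j}-\theta_{j}$ is its distance to the nearest cell boundary. Let $e_{j}=|h_{j}(X)-\xi_{j}|$. The triangle inequality gives $0\leq e_{j}-\theta_{j}\leq2|Z_{j}|$. If $|Z_{j}|<\Delta_{j}$, then $e_{j}-\theta_{j}$ equals $2s_{j}$ when $X_{j}$ lies across the nearest boundary, and it is zero otherwise. Hence
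\begin{align}\label{eqn:coordinate}
\exx(e_{j}-\theta_{j})\leq2s_{j}\Phi(-s_{j})+o(1).
\end{align}
Write $L=\|(e_{1},\ldots,e_{d})\|$ for the loss, and $\theta=\|(\theta_{1},\ldots,\theta_{d})\|$. By the Cauchy--Schwarz inequality, reading $0/0$ as $0$,
\begin{align*}
0\leq L-\theta\leq\sum_{j=1}^{d}\frac{e_{j}}{L}(e_{j}-\theta_{j}).
\end{align*}
We bound the expectation of each term. By (\ref{eqn:coordinate}), indices with $s_{j}>T$ contribute $o(1)$. If other indices exist, the largest one, say $k$, contributes at most $c_{\ast}+o(1)$. In that case $L\geq\theta_{k}\geq\Delta_{k}/2$, while $e_{j}\leq\Delta_{j}+|Z_{j}|$. Each $j<k$ thus contributes at most $4\exx[(\Delta_{j}+|Z_{j}|)|Z_{j}|]/\Delta_{k}=O(1/T)$. It follows that
\begin{align*}
\risk_{0}(L)\leq\theta+\eta\exx|L-\theta|\leq\sqrt{d}\,\Delta_{d}+\eta\,(c_{\ast}+o(1)).
\end{align*}
On the other hand, $\risk_{0}(\|Z\|)\geq\eta m_{d}$, because the optimal $\theta$ is a quantile of $\|Z\|$ and hence non-negative. Let $\eta\to\infty$ and then $T\to\infty$.

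As for the constants, $c_{\ast}=0.3399\ldots$ and $m_{1}=4\Phi^{\prime}(\Phi^{-1}(3/4))-2\Phi^{\prime}(0)=0.4732\ldots$. For $d\geq2$, the maximum of the density of $\|Z\|$ is $\sqrt{2}\,\nu^{\nu}\mathrm{e}^{-\nu}/\Gamma(\nu+1/2)$, where $\nu=(d-1)/2$. This decreases in $\nu$, by the standard inequality $(\log\Gamma)^{\prime}(\nu+1/2)>\log\nu$, and so it is at most $\mathrm{e}^{-1/2}$. A variable with density at most $M$ has mean distance at least $1/(4M)$ from any point. Thus $m_{d}\geq\sqrt{\mathrm{e}}/4>0.412$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:laplace}]
Let $\psi$ be the derivative of $u\mapsto\rho_{\sigma}(u)$. It is odd, $\psi^{\prime}$ is positive, and $\psi^{\prime}$ and $\psi^{\prime\prime}$ are bounded. The optimal $\theta$ for the natural rule solves $\exx\psi(|Z|-\theta)=1/\eta$. As $\eta\to\infty$, it increases to the M-location $m>0$ defined by $\exx\psi(|Z|-m)=0$. Put $g(r)=\psi(r-\theta)$ and $B=\int_{0}^{\infty}g^{\prime}(r)\mathrm{e}^{-r}\dif r$, and define
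\begin{align*}
S(\omega)=\int_{0}^{\infty}g^{\prime}(r)\mathrm{e}^{-r}\sin(\omega r)\dif r,\qquad W(\omega)=\int_{0}^{\infty}g^{\prime}(r)\mathrm{e}^{-r}[1-\cos(\omega r)]\dif r.
\end{align*}
For any $t$, we have $\exx\rho_{\sigma}(|Y|-t)-\exx\rho_{\sigma}(|Z|-t)=-\int_{0}^{\infty}\psi(r-t)D(r)\dif r$. Since $\int|D|=O(\eps)$, for $\tau=O(\eps)$ this gives
\begin{align*}
\frac{\jrisk_{\sigma}(|Y|,\theta+\tau)-\risk_{\sigma}^{\ast}}{\eta}=\frac{B\tau^{2}}{2}+\tau\int_{0}^{\infty}g^{\prime}D-\int_{0}^{\infty}gD+o(\eps^{2}).
\end{align*}
Apply (\ref{eqn:second}) to $g$ and $g^{\prime}$, and choose $\tau=-\eps S(\omega)\cos(\omega\xi)/B$. As $f^{\prime}=-f$ on $(0,\infty)$, the right-hand side takes the form (\ref{eqn:form}), with
\begin{align*}
C_{0}(\omega)=\frac{1}{4}\left(\frac{1}{\eta}-\frac{S(\omega)^{2}}{B}\right).
\end{align*}
It remains to verify (\ref{eqn:conditions}). Integration by parts gives $g(0)+B=1/\eta$ and
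\begin{align}\label{eqn:laplace}
2(1+\omega^{2})I_{g}(\omega)=S(\omega)+\omega\left(\frac{1}{\eta}-W(\omega)\right).
\end{align}
In the limiting case $\theta=m$, we have $2I_{g}^{\prime}(0)=\exx[\psi(|Z|-m)(|Z|-m)]>0$. So there is an $\omega_{1}>0$ with $I_{g}(\omega_{1})>0$ for all large $\eta$. Next, $|S|\leq B$, and $W(\omega)\to B$ as $\omega\to\infty$, uniformly over $\theta\in[m/2,m]$. For such $\theta$ we have $1/\eta-B=g(0)\leq\psi(-m/2)<0$. By (\ref{eqn:laplace}), there is an $\omega_{2}$ such that $I_{g}<0$ on $[\omega_{2},\infty)$ for all large $\eta$.

Let $\omega$ be the largest zero of $I_{g}$. Then $\omega\in[\omega_{1},\omega_{2}]$ and $I_{g}(2\omega)\neq0$. By (\ref{eqn:laplace}), $S(\omega)=\omega(W(\omega)-1/\eta)$. As a function of $(\theta,\omega)$, $W$ is positive and continuous on $[m/2,m]\times[\omega_{1},\omega_{2}]$, and $B$ is bounded. Hence $S(\omega)^{2}/B$ stays bounded away from zero, and $C_{0}(\omega)<0$ for large $\eta$.

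For $\sigma=\infty$ the computation is explicit. We have $\theta=1-1/(2\eta)$, $B=2$, $S=2\omega/(1+\omega^{2})$ and $W=2\omega^{2}/(1+\omega^{2})$. If $\theta>0$, the only positive zero of $I_{g}$ is given by $1+\omega^{2}=2/\theta$. There $8C_{0}=\theta^{2}-6\theta+4$, which is negative when $3-\sqrt{5}<\theta<1$, that is, when $\eta>1+\sqrt{5}/2$.
\end{proof}

\end{document}
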